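# Absolute Steplength Error One Is the Convergence Threshold of the DFP Algorithm on Uniformly Convex $C^2$ Functions

Claude

*Autonomous unpublished manuscript*

**Abstract** We study a generalized Wolfe linesearch that bounds, by a constant $c$, the absolute difference between the steplength and the secant estimate of the exact steplength. Let $c<1$ and let the objective be uniformly convex and $C^2$. We prove that the unmodified DFP algorithm, and every algorithm of the convex Broyden class, converges from any starting point and positive definite matrix, with R-factor at most $c$. If the Hessian is Lipschitz continuous and the unit step is tried first, then $k$ iterations multiply the objective error by at most $(CN/k)^k$. Here $C$ depends only on the linesearch constants, and $N$ is explicit and logarithmic in the eigenvalues of the initial matrix. For $c=1$ both conclusions fail for DFP in every dimension $n\ge2$.

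**Keywords** DFP method, Broyden class, generalized Wolfe linesearch, global convergence, superlinear convergence.

**Classification** AMS(2020) 90C53, 90C30, 65K05

## 1. Introduction

Consider the problem
$$\min f(x),\qquad x\in R^n,$$
and write $g=\nabla f$, $G=\nabla^2f$, $g_k=g(x_k)$. A variable metric algorithm starts from a point $x_0$ and a symmetric positive definite matrix $H_0$. It sets $d_k=-H_kg_k$ and $x_{k+1}=x_k+\lambda_kd_k$, where $\lambda_k>0$. With $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$, the updates of the convex Broyden class are
$$H_{k+1}=H_k-\frac{H_ky_ky_k^TH_k}{y_k^TH_ky_k}+\frac{s_ks_k^T}{s_k^Ty_k}+\theta_k(y_k^TH_ky_k)z_kz_k^T,\qquad z_k=\frac{s_k}{s_k^Ty_k}-\frac{H_ky_k}{y_k^TH_ky_k},\tag{1}$$
with arbitrary $\theta_k\in[0,1]$. The choice $\theta_k=0$ is DFP, and $\theta_k=1$ is BFGS.

A basic question is how accurate the linesearch must be. Powell [1] proved that the Wolfe conditions suffice for BFGS on convex functions. Byrd, Nocedal and Yuan [2] extended this to updates bounded away from DFP. Liu, Han and Xu [3] showed that for BFGS the curvature constant may depend on the step, and may tend to one for short steps.

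DFP converges on uniformly convex functions with exact linesearches [4]. Sufficient conditions for inexact searches were given by Lenard [5] and Ritter [6], and conditions on the iterates by Yuan [7]. Recently Liu, Wang, Wen, Yuan and Zhang [8] showed that no fixed Wolfe constants suffice for DFP on uniformly convex $C^2$ functions. They also proved convergence under the Wolfe conditions when $n=2$ and the Hessian is Lipschitz continuous.

We take from [3] the idea of a step-dependent curvature constant, and use it to locate the accuracy that DFP needs. Linear interpolation of the slopes at $0$ and $\lambda_k$ gives the following estimates of the exact steplength and of the error:
$$\lambda_k^*=-\lambda_k\frac{g_k^Td_k}{y_k^Td_k},\qquad \Delta_k=\lambda_k^*-\lambda_k=-\lambda_k\frac{g_{k+1}^Td_k}{y_k^Td_k}.\tag{2}$$
The strong Wolfe condition bounds the relative error $|\Delta_k|/\lambda_k^*$. We bound the absolute error.

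**AE linesearch method.** Given $\varepsilon_1\in(0,\frac12)$ and $c>0$, choose $\lambda_k>0$ such that
$$f(x_{k+1})\le f(x_k)-\varepsilon_1\lambda_k\min\{|g_k^Td_k|,\,|g_{k+1}^Td_k|\},\tag{3}$$
$$\lambda_k|g_{k+1}^Td_k|\le c\,(g_{k+1}-g_k)^Td_k.\tag{4}$$

The Armijo condition $f(x_{k+1})\le f(x_k)+\varepsilon_1g_k^Ts_k$ implies (3). We use the weaker form because it is always compatible with (4). Condition (4) says that $|\Delta_k|\le c$. When $g_{k+1}^Td_k\le0$, it is the Wolfe curvature condition with constant $c/(c+\lambda_k)$. Both tests use only values and slopes on the search line.

For $c<1$ we prove global convergence of the whole class (1) on uniformly convex $C^2$ functions, and on a somewhat larger class (Section 3). If the Hessian is also Lipschitz continuous and the unit step is tried first, we obtain an explicit global superlinear rate (Section 4). For $c=1$, DFP can fail to converge, and it can be exponentially slower even on a quadratic (Section 5).

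Explicit global superlinear rates are known for BFGS with inexact searches [9, 10]. The explicit rates for DFP that we know require exact searches [11] or are local [12, 13]. In [12], with $mI\preceq G\preceq MI$, $H_0=I/M$ and unit steps, the superlinear bound takes effect after order $n\log(2M/m)$ iterations for BFGS, but order $n(M/m)\log(2M/m)$ for DFP. With the AE linesearch and a start near the solution, Theorem 4 gives the first of these orders for DFP as well.

## 2. Some Lemmas

We work under the assumption

**(H)** (i) $f\in C^2(R^n)$ is convex;

(ii) the level set $L_0=\{x\mid f(x)\le f(x_0)\}$ is bounded;

(iii) $G(x)$ is positive definite at every $x\in L_0$ with $g(x)\ne0$.

Let $f^*=\min f$. The algorithm stops at a minimizer if $g_k=0$, so we suppose that $g_k\neq0$ for all $k$. Put
$$A_{-1}=G(x_0),\qquad A_k=\int_0^1G(x_k+ts_k)\,dt\quad(k\ge0).$$
If $x_k\in L_0$, then $A_k$ is positive definite and $y_k=A_ks_k$. Hence (1) preserves positive definiteness, and $\lambda_k^*=-g_k^Td_k/d_k^TA_kd_k$.

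**Lemma 1** *Assume (H). Try $\lambda=1$, double $\lambda$ while $g(x_k+\lambda d_k)^Td_k<0$, and then bisect on the sign of this slope, stopping at the first trial that satisfies (3), (4). This procedure terminates.*

**Proof** The doubling ends because $L_0$ is bounded. An infinite bisection would converge to a zero $\bar\lambda>0$ of the slope. At $\bar\lambda$ both (3) and (4) hold strictly, so they hold near $\bar\lambda$. ∎

For positive definite $A,H$ and $g\ne0$, let $h_1,\dots,h_n$ be the eigenvalues of $AH$, and write $\|v\|_A^2=v^TAv$. Define
$$W(h)=\frac{(1+h)^2}{4h}\ge1,\qquad \psi(A,H)=\sum_{i=1}^n\log W(h_i),$$
$$r=\|(A+H^{-1})^{-1}g\|_A,\qquad R=r\det(I+AH),\qquad Z=\frac{g^THg}{4r^2}.$$
These quantities, like the update (1), are invariant under linear changes of variables. The function $\psi$ is twice the S-divergence [14] of $A$ and $H^{-1}$. It plays the role of the trace and determinant function of Byrd and Nocedal [15]. Its advantage is that the bound in Lemma 2(ii) does not depend on $H$.

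Let $\operatorname{dist}(A,A')$ be the least $\delta\ge0$ with $e^{-\delta}A\preceq A'\preceq e^\delta A$.

**Lemma 2** *(i) We have $\frac14e^{-\psi}\|g\|_{A^{-1}}\le R\le4^ne^{\psi}\|g\|_{A^{-1}}$ and $1\le Z\le e^\psi$.*

*(ii) Let $\delta=\operatorname{dist}(A,A')$. Replacing $A$ by $A'$ changes $\psi$, $\log R^2$ and $\log Z$ by at most $n\delta$, $5n\delta$ and $3\delta$, respectively.*

**Proof** (i) Take $A=I$ and $H$ diagonal, and let $g^{(i)}$ be the components of $g$. Then
$$r^2=\sum_i\Big(\frac{h_ig^{(i)}}{1+h_i}\Big)^2=\frac14\sum_i\frac{h_i(g^{(i)})^2}{W(h_i)}.$$
The claims follow from $1\le W(h_i)\le e^\psi$ and the inequalities $\frac1{4W(h)}\le\frac h{1+h}\le1\le1+h\le4W(h)$.

(ii) The ordered eigenvalues of $H^{1/2}AH^{1/2}$ change by factors in $[e^{-\delta},e^\delta]$. Both $\log W(e^t)$ and $\log(1+e^t)$ are 1-Lipschitz in $t$. So $\psi$ and $\log\det(I+AH)$ change by at most $n\delta$.

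Write $A'=A^{1/2}e^SA^{1/2}$ with $S$ symmetric and $\|S\|=\delta$. Put $A_t=A^{1/2}e^{tS}A^{1/2}$ and $v=(A_t+H^{-1})^{-1}g$. Then
$$-\delta A_t\preceq\dot A_t\preceq\delta A_t,\qquad \dot v=-(A_t+H^{-1})^{-1}\dot A_tv.$$
Since $(A_t+H^{-1})^{-1}\preceq A_t^{-1}$, we get $\|\dot v\|_{A_t}\le\delta\|v\|_{A_t}$. Hence $|\frac d{dt}v^TA_tv|\le3\delta\,v^TA_tv$, and $\log r^2$ changes by at most $3\delta$. This gives the bounds for $R$ and $Z$. ∎

The next lemma is the main estimate.

**Lemma 3** *Consider one step (1) with $\theta\in[0,1]$, $\lambda>0$ and $y=As$, where $A$ is positive definite. Let the subscript $+$ denote values after the step, computed with the same $A$. Then $\xi=\psi-\psi_+\ge0$ and*
$$R_+^2\le e^{3\xi}(\Delta^2+16\xi)R^2.\tag{5}$$
*If $|\Delta|\le c$ with $0<c<1$, then there are $C_1,C_2>0$, depending only on $c$, such that*
$$\min\{1,(\lambda^*-1)^2\}\le C_1\log(Z_+/Z)+C_2\xi.\tag{6}$$

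**Proof** After a change of variables and a scaling of $g$, we may take $A=I$ and $d=e_1$. Then $s=y=\lambda e_1$. With $\phi=1-\theta$, formula (1) reads
$$H=\begin{pmatrix}h&b^T\\ b&E\end{pmatrix},\qquad H_+=\begin{pmatrix}1&0\\0&E_+\end{pmatrix},\qquad E_+=E-\phi\,\frac{bb^T}h.$$
For $n=1$ the second block is empty. Put
$$t=\frac{b^T(I+E)^{-1}b}h,\qquad u=\frac{b^TE^{-1}b}h,$$
so that $0\le t\le u<1$, and put
$$\eta=h(1-t),\qquad\rho=\frac{u-t}{1-u},\qquad Y=\frac1{1-\phi t},\qquad X=\frac{(1-\phi u)(1-t)}{(1-u)(1-\phi t)}.$$
Direct calculation gives
$$X-1=\theta\rho Y\ge0,\qquad Y-1=\phi tY\ge0.\tag{7}$$

Solving $Hg=-e_1$, we find
$$g=\lambda^*(-1,\,E^{-1}b),\qquad\lambda^*=\frac1{h(1-u)}=\frac{1+\rho}\eta.$$
Therefore
$$g_+=(-\Delta,\,\lambda^*E^{-1}b),\qquad d_+=(\Delta,\,-\lambda^*(1-\phi u)b).\tag{8}$$

The four determinants are
$$\det H=h(1-u)\det E,\qquad \det H_+=(1-\phi u)\det E,$$
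$$\det(I+H)=(1+\eta)\det(I+E),\qquad\det(I+H_+)=\frac2Y\det(I+E).\tag{9}$$
Since $e^\psi=\det(I+H)^2/\det(4H)$, it follows that
$$e^\xi=XY\,W(\eta).\tag{10}$$
Each of the three factors is at least one, so $\xi\ge0$.

Next, $r=\|(I+H)^{-1}d\|\ge e_1^T(I+H)^{-1}e_1=1/(1+\eta)$. From (8) and $(I+E_+)^{-1}b=Y(I+E)^{-1}b$ we obtain
$$4r_+^2=\Delta^2+Q,\qquad Q=\frac{4X^2\nu}\eta,\qquad\nu=\frac{\|(I+E)^{-1}b\|^2}\eta.$$
With (9), this gives $R_+^2\le(\Delta^2+Q)R^2$.

The matrix $(I+E)^{-2}$ is bounded above both by $(I+E)^{-1}$ and by $E^{-1}-(I+E)^{-1}$. Hence $(1-t)\nu\le t$ and $\nu\le(u-t)/(1-t)\le\rho$. By (7),
$$XY-1\ge(X-1)+(Y-1)\ge\nu Y\,[\theta+\phi(1-t)]=\nu.$$
Using $1/\eta\le4W(\eta)$ and (10), we conclude that
$$Q\le16X^2W(\eta)(XY-1)\le16e^{2\xi}(e^\xi-1)\le16\xi e^{3\xi}.\tag{11}$$
This proves (5).

For (6), note first that $g^THg=\lambda^*$, so
$$Z\le\lambda^*(1+\eta)^2/4=(1+\rho)W(\eta)\le(1+\rho)e^\xi.$$
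By (8), $g_+^TH_+g_+=\Delta^2+P$, where
$$P=\lambda^*u\,\frac{1-\phi u}{1-u}\ge\lambda^*u\ge\frac\rho\eta.$$
The inequality $g^THg\ge4r^2$, applied to the second block, gives $P\ge Q$. Thus $|\Delta|\le c$ and (11) imply
$$Z_+=\frac{\Delta^2+P}{\Delta^2+Q}\ge\frac{c^2+P}{c^2+Q}\ge\Big(1+\frac\rho{c^2\eta}\Big)e^{-(3+16/c^2)\xi}.$$
By concavity of the logarithm,
$$\log\frac{Z_+}Z+\Big(4+\frac{16}{c^2}\Big)\xi\ \ge\ \frac\rho{1+\rho}\log\frac1{c^2\eta}\ \ge\ \frac\rho{1+\rho}\log\frac1c-\max\{0,\log(c\eta)\}.$$
Since $c<1$, the ratio $\log(c\eta)/\log W(\eta)$ is bounded on $[1/c,\infty)$. Also $\log W(\eta)\le\xi$. So $\rho/(1+\rho)+\log W(\eta)$ has an upper bound of the form on the right of (6).

It remains to bound $\min\{1,(\lambda^*-1)^2\}$ by an absolute multiple of this sum. If $\rho\ge1$ or $\eta\notin[\frac12,2]$, the sum is at least $\log\frac98$. Otherwise use $|\lambda^*-1|\le2\rho+2|\eta-1|$ and $W(\eta)=1+(\eta-1)^2/(4\eta)$. ∎

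Let $\psi_k,R_k,Z_k$ be the values at $(A_{k-1},H_k,g_k)$. Let $\xi_k$ be the number $\xi$ of Lemma 3 for step $k$, with $A=A_k$. Put
$$\delta_k=\operatorname{dist}(A_{k-1},A_k),\qquad\Psi_k=n+\psi_0+n\sum_{j<k}\delta_j.$$

**Lemma 4** *Assume (H). For any positive steplengths that keep the iterates in $L_0$,*
$$\psi_k+\sum_{j<k}\xi_j\le\Psi_k-n,\tag{12}$$
$$\|g_k\|^2_{A_{k-1}^{-1}}\le e^{8\Psi_k}\,\|g_0\|^2_{A_{-1}^{-1}}\prod_{j<k}(\Delta_j^2+16\xi_j).\tag{13}$$

**Proof** Lemmas 2 and 3 give $\psi_{j+1}\le\psi_j+n\delta_j-\xi_j$, which proves (12). They also give
$$R_{j+1}^2\le e^{5n\delta_j+3\xi_j}(\Delta_j^2+16\xi_j)R_j^2.\tag{14}$$
Multiply these inequalities and apply Lemma 2(i) at both ends. We obtain (13) with the exponent
$$(n+1)\log16+2\psi_0+2\psi_k+3\sum_{j<k}\xi_j+5n\sum_{j<k}\delta_j.$$
By (12), this is at most $6n+5\psi_0+8n\sum_{j<k}\delta_j\le8\Psi_k$. ∎

## 3. Global Convergence of the Convex Broyden Class Using the AE Linesearch Method

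For convergence it is enough to control the errors in geometric mean. Define
$$\bar\Delta=\inf_{\zeta>0}\ \limsup_{k\to\infty}\ \prod_{j<k}(\Delta_j^2+\zeta)^{1/(2k)}.$$
Condition (4) implies $\bar\Delta\le c$.

**Theorem 1** *Assume (H). Let $H_0$ be any symmetric positive definite matrix, and let $\{x_k\}$ be generated by (1) with any $\theta_k\in[0,1]$. Suppose that the steplengths satisfy (3) and $\bar\Delta<1$, as they do under the AE linesearch with $c<1$. Then $f(x_k)\to f^*$ and $g_k\to0$.*

**Proof** For $\zeta>0$ we have $\Delta_j^2+16\xi_j\le(\Delta_j^2+\zeta)e^{16\xi_j/\zeta}$. The matrices $A_k$ are bounded, and $\delta_k\to0$ implies $\Psi_k=o(k)$. So Lemma 4 shows that
$$\delta_k\to0\quad\Longrightarrow\quad\limsup_k\|g_k\|^{1/k}\le\bar\Delta.\tag{15}$$

Suppose that $f(x_k)\downarrow\bar f>f^*$. The iterates lie in the compact set $\{x\in L_0\mid f(x)\ge\bar f\}$. On this set, $\|g\|$ and the least eigenvalue of $G$ are bounded away from zero.

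Let $(x,s)$ be a limit point of $(x_k,s_k)$. Then $f(x)=f(x+s)=\bar f$, and (3) gives $g(x)^Ts=0$ or $g(x+s)^Ts=0$. A convex function on a segment with equal end values and zero slope at one end is constant. Hence $s^TG(x)s=0$, and $s=0$.

Thus $s_k\to0$. By uniform continuity of $G$ on $L_0$, both $A_k-G(x_k)$ and $A_{k-1}-G(x_k)$ tend to zero, so $\delta_k\to0$. Now (15) gives $g_k\to0$, a contradiction.

Therefore $f(x_k)\to f^*$. Every limit point of the bounded sequence $\{x_k\}$ is a minimizer, so $g_k\to0$. ∎

For rates of convergence we use uniform convexity:

**(H′)** (H) holds, and $G(x)\succeq mI$ on $L_0$ for some $m>0$.

The minimizer $x^*$ is then unique, and $\|g(x)\|\ge m\|x-x^*\|$ on $L_0$.

**Theorem 2** *Under the assumptions of Theorem 1 and (H′),*
$$\limsup_k\|x_k-x^*\|^{1/k}\le\bar\Delta.$$
*In particular, the AE linesearch with $c<1$ gives R-factor at most $c$.*

**Proof** By Theorem 1, $x_k\to x^*$. Hence $A_k\to G(x^*)$ and $\delta_k\to0$. Apply (15). ∎

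The factor $c$ is attained for $f(x)=\frac12\|x\|^2$, $H_0=I$ and $\lambda_k=1-c$.

## 4. Superlinear Convergence Analysis

In this section (H′) holds, and $\{x_k\}$ is generated by (1) and the AE linesearch with $c<1$. The letter $C$ denotes constants that depend only on $c$ and $\varepsilon_1$. We shall use the rule

**(U)** $\lambda_k=1$ whenever the unit step satisfies the Armijo condition and (4).

Any AE linesearch that tries the unit step first obeys (U).

**Lemma 5** *For every $k$, $\ \sum_{j<k}\min\{1,(\lambda_j^*-1)^2\}\le C\Psi_k$.*

**Proof** Sum (6). By Lemma 2, the logarithms add up to at most
$$\log Z_k-\log Z_0+3\sum_{j<k}\delta_j\le\psi_k+3\sum_{j<k}\delta_j.$$
Now use (12). ∎

**Lemma 6** *There is $\zeta_0\in(0,\frac{1-c}2)$, depending only on $c$ and $\varepsilon_1$, with the following property. If $|\lambda_k^*-1|\le\zeta_0$ and*
$$|d_k^T(G(x)-A_k)d_k|\le\zeta_0\,d_k^TA_kd_k\quad\text{for all }x\in[x_k,x_k+d_k],\tag{16}$$
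*then the unit step satisfies the Armijo condition and (4).*

**Proof** Let $\varphi(t)=f(x_k+td_k)/d_k^TA_kd_k$. Then $\varphi'(0)=-\lambda_k^*$ and $|\varphi''-1|\le\zeta_0$ on $[0,1]$. Since $\varepsilon_1<\frac12$, for small $\zeta_0$ we have
$$\varphi(1)-\varphi(0)\le-\lambda_k^*+\tfrac12(1+\zeta_0)\le\varepsilon_1\varphi'(0),$$
$$|\varphi'(1)|\le2\zeta_0\le c(1-\zeta_0)\le c(\varphi'(1)-\varphi'(0)).\qquad∎$$

The passage from linear to superlinear convergence in the next theorem is of the classical kind studied by Dennis and Moré [16]. Here it follows directly from the lemmas.

**Theorem 3** *Assume (H′) and (U). Suppose that $\|G(x)-G(x^*)\|=O(\|x-x^*\|^\beta)$ as $x\to x^*$, for some $\beta>0$. Then $H_k$ and $H_k^{-1}$ are bounded, $\lambda_k=1$ for all large $k$, and $x_k\to x^*$ Q-superlinearly.*

**Proof** Theorem 2 gives $\sum\delta_k<\infty$, so $\Psi_k$ is bounded. By (12), $\psi_k$ is bounded and $\xi_k\to0$. Thus $H_k$ and $H_k^{-1}$ are bounded, and $d_k\to0$.

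Lemma 5 gives $\lambda_k^*\to1$. By Lemma 6 and (U), $\lambda_k=1$ eventually, so $\Delta_k\to0$. Now (14) gives $R_{k+1}/R_k\to0$. By Lemma 2(i), $R_k$ lies between two fixed positive multiples of $\|x_k-x^*\|$. ∎

For explicit bounds we assume

**($\bar{\rm H}$)** $\|G(x)-G(x')\|\le L\|x-x'\|$ for all $x,x'\in R^n$.

**Theorem 4** *Assume (H′) and ($\bar H$), and put*
$$N=n+\psi(G(x_0),H_0)+\frac{n^2L^2(f(x_0)-f^*)}{m^3},\qquad F_k=\frac{f(x_k)-f^*}{f(x_0)-f^*}.$$
*For any $\theta_k\in[0,1]$ and the AE linesearch with $c<1$, the following hold.*

*(i) $F_k\le e^{CN}c^{2k}$ for all $k$.*

*(ii) Under (U), at most $CN$ steplengths differ from one, and $F_k\le(CN/k)^k$ for all $k\ge1$.*

*(iii) With the procedure of Lemma 1, the first $k$ iterations use at most $k+CN^2$ trial points.*

**Proof** (i) Put $\kappa=1+L\operatorname{diam}(L_0)/m$. Since $\operatorname{diam}(L_0)^2\le8(f(x_0)-f^*)/m$, we have $\log\kappa\le CN$. If $A$ is an average of Hessians at points of $L_0$, then $\kappa^{-1}A\preceq G(x)\preceq\kappa A$ on $L_0$. Taylor's formula therefore gives, for $x\in L_0$,
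$$\frac{\|g(x)\|_{A^{-1}}^2}{2\kappa^3}\le\frac{\|x-x^*\|_A^2}{2\kappa}\le f(x)-f^*\le\frac\kappa2\|g(x)\|^2_{A^{-1}}.$$
By Lemma 4,
$$F_k\le\kappa^4e^{8\Psi_k}\prod_{j<k}(\Delta_j^2+16\xi_j)\le\kappa^4e^{24\Psi_k/c^2}c^{2k}.\tag{17}$$
It remains to show that $\Psi_k\le CN$.

Uniform convexity, applied at each end of the step, and (3) give
$$\frac m2\|s_k\|^2\le f(x_k)-f(x_{k+1})+\min\{|g_k^Ts_k|,|g_{k+1}^Ts_k|\}\le\frac2{\varepsilon_1}\big(f(x_k)-f(x_{k+1})\big).$$
With $\sigma_k=L\|s_k\|/m$, this implies
$$n^2\sigma_k^2\le CN(F_k-F_{k+1}).\tag{18}$$
Also $\delta_k\le\|A_k-A_{k-1}\|/m\le(\sigma_{k-1}+\sigma_k)/2$, where $\sigma_{-1}=0$. By the Cauchy inequality,
$$\Psi_k\le N+n\sum_{j<k}\sigma_j\le N+C\sqrt{kN}.$$
Substituting this in (17), we find an integer $k_0\le CN$ such that $F_k\le c^k$ for $k\ge k_0$. For these $k$, (18) gives $n\sigma_k\le C\sqrt N\,c^{k/2}$. Therefore
$$\sup_k\Psi_k\le N+C\sqrt{k_0N}+C\sqrt N\le CN.\tag{19}$$

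(ii) By Lemma 5 and (19), at most $CN$ indices have $|\lambda_k^*-1|>\zeta_0$. At any other index $\lambda_k\ge(1-c)/2$. Then, for $x\in[x_k,x_k+d_k]$,
$$\frac{\|G(x)-A_k\|}m\le\frac Lm(\|d_k\|+\|s_k\|)\le\frac{3\sigma_k}{1-c}.$$
By (18), the right side exceeds $\zeta_0$ at no more than $CN$ indices. At all remaining indices (16) holds, and $\lambda_k=1$.

At a unit step $\Delta_k=\lambda_k^*-1$, and always $|\Delta_k|<1$. Lemma 5 now gives $\sum_k\Delta_k^2\le CN$. Apply the arithmetic-geometric mean inequality to the product in (17), using (12) and (19). We get
$$F_k\le e^{CN}(CN/k)^k.$$
For $k\ge N$ the first factor is absorbed by enlarging $C$. For $k<N$ use $F_k\le1$.

(iii) Let $\bar\lambda$ be the exact steplength at iteration $k$. Every $\lambda\in(0,\bar\lambda]$ satisfies (3) by convexity. Its error (2) is at most $\kappa(\bar\lambda-\lambda)$, so it satisfies (4) if $\bar\lambda-\lambda\le c/\kappa$. The procedure therefore needs at most $C(1+\log\kappa+|\log\bar\lambda|)$ trials.

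The ratio $\bar\lambda/\lambda_k^*$ lies in $[\kappa^{-1},\kappa]$. The number $1/\lambda_k^*$ lies between the extreme eigenvalues of $A_kH_k$. Since $W(h)\ge\frac14\max\{h,1/h\}$,
$$|\log\lambda_k^*|\le\log4+\psi(A_k,H_k)\le\log4+\Psi_{k+1}\le CN.$$
So each of the at most $CN$ searches that reject the unit step uses at most $CN$ trials. ∎

For example, let $G(x_0)\preceq MI$ and $H_0=I/M$. Then $\psi(G(x_0),H_0)\le n\log(M/m)$. If also $nL^2(f(x_0)-f^*)\le m^3$, which is always true for a quadratic, then $N\le n(2+\log(M/m))$.

## 5. Sharpness of the Constant

We now take $\theta_k=0$ and $c=1$. It suffices to construct examples in $R^2$. For $n>2$, add $\frac12\|x'\|^2$ in the remaining variables $x'$, start at $x'=0$, and extend $H_0$ by an identity block.

For a positive definite $2\times2$ matrix $H$ and $d=-Hg$, write
$$h=\operatorname{Tr}H,\qquad\tau=\frac{\det H}h,\qquad\Lambda=-\frac{g^Td}{\|d\|^2}.$$
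The Cayley–Hamilton identity $H^2=hH-h\tau I$ gives
$$Hd=h(d+\tau g),\qquad\Lambda=\frac1h+\frac{\tau\|g\|^2}{\|d\|^2}.\tag{20}$$

**Lemma 7** *Consider a DFP step in $R^2$ with $s=\lambda d$ and $y=\mu(d+\omega g)$, and put $\gamma=\|d\|$. Suppose that $\|g\|,\lambda,\mu$ lie in a fixed compact subset of $(0,\infty)$, and that $\Lambda=O(1)$, $h=1+O(\gamma)$, $\omega=O(\gamma)$. Then, for small $\gamma$, we have $s^Ty>0$ and*
$$\lambda^*=\frac{\lambda\Lambda}{\mu(1-\Lambda\omega)},\qquad h_+=\frac\lambda\mu(1+\Lambda\omega)+O(\gamma^2),\qquad\frac{\tau_+}\tau=1-2(\Lambda-1)\omega+O(\gamma^2),$$
$$d_+=\big(\Delta+(\Lambda-1)\omega+O(\gamma^2)\big)d+O(\gamma^2)\,g.\tag{21}$$
*If $|\Delta|\ge\frac12$, then $\|d_+\|/\gamma=|\Delta+(\Lambda-1)\omega|+O(\gamma^2)$.*

**Proof** By (20), $\tau=O(\gamma^2)$ and
$$d^Ty=\mu\gamma^2(1-\Lambda\omega),\qquad Hy=\mu\big((h-\omega)d+h\tau g\big),$$
$$y^THy=\mu^2\gamma^2(h-h\tau\Lambda-2\omega+\omega^2\Lambda)=\mu^2\gamma^2h\,(1-2\omega+O(\gamma^2)).$$
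The first equality gives $s^Ty>0$ and the formula for $\lambda^*$. The DFP update satisfies
$$\det H_+=\det H\,\frac{s^Ty}{y^THy},\qquad h_+=\frac{\|s\|^2}{s^Ty}+\frac{h\tau\|y\|^2}{y^THy},\qquad d_+=(\Delta+1)d-\frac{d^Ty}{y^THy}Hy,$$
where the second identity uses Cayley–Hamilton. Substitution gives the stated expansions. The last claim follows from (21) and $g^Td=O(\gamma^2)$. ∎

Fix $K\ge4$, and along a sequence of iterates put $\hat K_k=\tau_k\|x_k\|^2/\|d_k\|^2$. For small $\bar\gamma>0$ we start from
$$x_0=g_0=\begin{pmatrix}0\\2\end{pmatrix},\quad H_0=\begin{pmatrix}1-t&b\\b&t\end{pmatrix},\quad t=\frac{(K+1)\bar\gamma^2}4,\quad b=\sqrt{\frac{\bar\gamma^2}4-t^2}.\tag{22}$$
Then $h_0=1$, $\|d_0\|=\bar\gamma$, $\tau_0=K\bar\gamma^2/4>0$ and $\hat K_0=K$.

The next proof follows [8] in prescribing a spiral of iterates and realizing it by disjoint corrections of $\frac12\|x\|^2$. In the basic example of [8], the errors $\Delta_k$ tend alternately to $\frac12$ and $2$. To keep every $|\Delta_k|\le1$, we use a six-step cycle that reverses direction twice.

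**Theorem 5** *Let $n\ge2$, $\varepsilon_1\in(0,\frac12)$, $\varepsilon,\varepsilon_2,\beta\in(0,1)$ and $p\in[0,1)$. There is $f\in C^2(R^n)$, with $\|G(x)-I\|\le\varepsilon$ everywhere and $G$ Hölder continuous of exponent $\beta$, which has a DFP sequence with $\|g_k\|\ge\frac12$ for all $k$. Every step satisfies the Armijo condition, condition (4) with $c=1$, and*
$$|g_{k+1}^Td_k|\le\varepsilon_2\min\{1,\lambda_k^{-p}\}\,|g_k^Td_k|.\tag{23}$$

**Proof** Choose $K\ge4$ so large that
$$\frac K{2(K+1)}>\varepsilon_1,\qquad\frac1{K+1}<\frac{\varepsilon_2}{(K+2)^p}.\tag{24}$$
All constants below depend only on $K$ and $\beta$. We first construct vectors $x_k,g_k$ that obey the DFP recurrence, starting from (22), and then construct $f$.

*Step 1. One cycle.* Number the points of the current cycle $0,\dots,6$. Put $\gamma=\|d_0\|$ and $\alpha=\gamma^{1+\beta}$. Suppose that $\gamma$ is small and
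$$g_0=x_0,\qquad1\le\|x_0\|\le2,\qquad|h_0-1|\le\gamma,\qquad|\hat K_0/K-1|\le\alpha.\tag{25}$$
We prescribe
$$g_i=x_i\ \ (i\ne5),\qquad g_5=x_5+a,\qquad a=\alpha(g_4+\Lambda_4d_4),$$
and choose the steplengths so that
$$(\Delta_0,\dots,\Delta_5)=\Big(1,\ 1,\ 1,\ -1,\ (\hat K_0/K)^{1/2}(1-2\alpha),\ -1\Big).$$
By (25), $\Delta_4=1+O(\alpha)$ and $0<\Delta_4<1$.

We show by induction on $i$ that these choices are possible and that
$$\|d_i\|=\gamma(1+O(\alpha)),\quad\tau_i=\tau_0(1+O(\alpha)),\quad h_i=1+O(\gamma),\quad g_i=x_0+O(\gamma).\tag{26}$$
By (20), these estimates imply $\Lambda_i=K+1+O(\gamma)$.

For $i\le4$ we have $y_i^Td_i=\lambda_i\|d_i\|^2$, because $a^Td_4=0$. So $\lambda_i^*=\Lambda_i$, and we take $\lambda_i=\Lambda_i-\Delta_i$. For $i\le3$, Lemma 7 applies with $\mu_i=\lambda_i$ and $\omega_i=0$. For $i=4$ it applies with
$$\mu_4=\lambda_4+\alpha\Lambda_4,\qquad\omega_4=\alpha/\mu_4=\alpha/K+O(\gamma^2).$$

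For $i=5$, we have $a/\alpha=g_5+O(\gamma)$, and the cosine of the angle between $g_5$ and $d_5$ is $O(\gamma)$. Thus
$$a=\alpha(1+O(\gamma))g_5+O(\alpha)d_5.$$
For $\lambda\in[K+1,K+3]$, the vector $y_5=\lambda d_5-a$ therefore has the form required in Lemma 7, with $\mu=\lambda+O(\alpha)$ and $\omega=-\alpha/\lambda+O(\gamma^2)$. The corresponding $\lambda^*$ is continuous in $\lambda$ and equals $K+1+O(\gamma)$. By the intermediate value theorem, some $\lambda_5=K+2+O(\gamma)$ gives $\Delta_5=-1$. Then
$$\omega_5=-\alpha/(K+2)+O(\gamma^2).$$

In all six cases, Lemma 7 gives (26) at $i+1$, and also $h_{i+1}=1+O(\alpha)$. The steplengths are
$$(\lambda_0,\dots,\lambda_5)=(K,K,K,K+2,K,K+2)+O(\gamma).\tag{27}$$
Since $a^Td_5=O(\alpha\gamma^2)$, we have
$$\tfrac12\|x_i\|^2-\tfrac12\|x_{i+1}\|^2=\lambda_i\|d_i\|^2\big(\Lambda_i-\tfrac12\lambda_i+O(\alpha)\big).\tag{28}$$
This lies between two positive multiples of $\gamma^2$.

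*Step 2. Repetition of the cycle.* Multiplying the six ratios from Lemma 7, and using $\alpha^2\le\alpha\gamma\le\gamma^2$, we get
$$\frac{\tau_6}{\tau_0}=1-2\alpha+\frac{2K\alpha}{K+2}+O(\gamma^2)=1-\frac{4\alpha}{K+2}+O(\gamma^2),\tag{29}$$
$$\frac{\|d_6\|}\gamma=(\Delta_4+\alpha)\Big(1+\frac{K\alpha}{K+2}\Big)+O(\gamma^2)=\Big(\frac{\hat K_0}K\Big)^{1/2}\Big(1-\frac{2\alpha}{K+2}\Big)+O(\gamma^2).$$
With (28), these give $\hat K_6=K(1+O(\gamma^2))$. Also $h_6=1+O(\alpha)$. Since $\gamma^2=o(\alpha)$ and $\alpha=o(\gamma)$, the last two conditions of (25) hold for the next cycle.

By (25), $\tau_0$ lies between two positive multiples of $\gamma^2$. By (29), $\tau$ decreases from cycle to cycle, so $\gamma=O(\bar\gamma)$ in every cycle. Moreover, (29) gives
$$\gamma^2=O\big(\tau_0^{(1-\beta)/2}-\tau_6^{(1-\beta)/2}\big).$$
Let $\gamma_j$ be the value of $\gamma$ in cycle $j$. Summing over the completed cycles, we find $\sum_j\gamma_j^2=O(\bar\gamma^{1-\beta})$. By (28), for small $\bar\gamma$ the norm of the iterates never falls below one.

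Thus (25) holds in every cycle, $\gamma_j\to0$, and $\|g_k\|\ge\frac12$. We now return to the global numbering of the iterates.

*Step 3. Separation.* Define $J_l$ for all integers $l$ by
$$(J_0,\dots,J_5)=(0,K,2K,3K,4K+2,3K+2),\qquad J_{l+6}=J_l+2K.$$
These are the partial sums of the leading terms in (27), with the last two steps of each cycle counted backwards. Modulo $2K$, the number $J_5$ differs from $J_0,\dots,J_4$. Since $J_l=Kl/3+O(1)$, there is $c_1>0$ such that
$$|J_l-J_k|\ge c_1|l-k|\qquad\text{for all }l,\text{ whenever }k\equiv5\pmod6.$$

Fix $k=6j+5$ and now put $\gamma=\|d_k\|$. By (21),
$$d_{l+1}=\operatorname{sign}(\Delta_l)\,d_l+O(\|d_l\|^2).$$
In particular, $1/\|d_l\|$ changes by $O(1)$ in each step. Let $\rho>0$ be a small constant. For $|l-k|\le\rho/\gamma$, it follows that $\gamma/2\le\|d_l\|\le2\gamma$ and
$$s_l=-(J_{l+1}-J_l)d_k+O((\rho+\gamma)\gamma).$$
Fix $\rho$ small enough, and then $\bar\gamma$ small enough. Summation gives $\|x_l-x_k\|\ge\frac12c_1\gamma|l-k|$ in this range.

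If $|l-k|>\rho/\gamma$, then at least $\lfloor\rho/\gamma\rfloor$ steps between $l$ and $k$ lie in that range. By (28), each of them lowers $\|x\|^2$ by at least a fixed multiple of $\gamma^2$, and no step raises it. So $\|x_l\|$ and $\|x_k\|$ differ by at least a fixed multiple of $\gamma$. Hence there is $c_2>0$, independent of $\bar\gamma$, with
$$\|x_l-x_{6j+5}\|\ge3c_2\gamma_j\qquad(l\ne6j+5).\tag{30}$$

*Step 4. The function.* Let $\chi$ be a smooth function supported in the unit ball and equal to one near the origin. Let $a_j$ be the vector $a$ of cycle $j$, so that $\|a_j\|=O(\gamma_j^{1+\beta})$. Define
$$f(x)=\frac12\|x\|^2+\sum_{j\ge0}\chi\Big(\frac{x-x_{6j+5}}{c_2\gamma_j}\Big)\,a_j^T(x-x_{6j+5}).$$
By (30), the supports are disjoint, and the $j$th contains no iterate except $x_{6j+5}$.

The $j$th term has $C^2$ norm $O(\gamma_j^\beta)$, and its Hessian has $\beta$-Hölder constant $O(1)$. So the series converges in $C^2$, and $\|G(x)-I\|=O(\bar\gamma^\beta)\le\varepsilon$. Any two points meet at most two supports, so $G$ is $\beta$-Hölder continuous. Also $\nabla f(x_k)=g_k$ and $f(x_k)=\frac12\|x_k\|^2$. The constructed sequence is therefore a DFP sequence for $f$.

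Condition (4) with $c=1$ holds because $|\Delta_k|\le1$. By (27) and (28),
$$\frac{f(x_k)-f(x_{k+1})}{-g_k^Ts_k}\ge\frac K{2(K+1)}-O(\bar\gamma),\qquad\frac{|g_{k+1}^Td_k|}{|g_k^Td_k|}=\frac{|\Delta_k|}{\lambda_k^*}\le\frac1{K+1}+O(\bar\gamma).$$
For small $\bar\gamma$, (24) now gives the Armijo condition and (23). ∎

The same threshold governs the speed on smooth functions. Powell [17] showed that DFP with unit steps can be very slow on a quadratic. This slowness already occurs at $c=1$.

**Theorem 6** *Let $n\ge2$ and $f(x)=\frac12\|x\|^2$. There is $c_0>0$ with the following property. For every large $T$ there is a DFP sequence with $\|x_0\|=2$ and $\psi(I,H_0)\le\log T$, whose steps satisfy the Armijo condition and (4) with $c=1$, and which has $\|x_k\|\ge1$ for all $k\le c_0T$.*

**Proof** Start from (22) with $K=4$ and $\bar\gamma^2=1/T$. Then $\tau_0=1/T$ and $e^{\psi_0}=(2+\tau_0)^2/(16\tau_0)\le T$.

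Take $\lambda_k=\Lambda_k-1$, so that $\Delta_k=1$, as long as
$$1\le\|x_k\|\le2,\qquad2\le\hat K_k\le8,\qquad\bar\gamma/2\le\|d_k\|\le2\bar\gamma,\qquad|h_k-1|\le\bar\gamma.$$
Afterwards take exact steps. No step passes the line minimizer, so the Armijo condition holds.

While the four bounds hold, Lemma 7 applies with $\mu=\lambda$ and $\omega=0$. It gives $h_{k+1}=1+O(1/T)$, and shows that $\tau_k$ and $\|d_k\|$ change by factors $1+O(1/T)$. So does $\|x_k\|$, because its square decreases by $\lambda_k(2\Lambda_k-\lambda_k)\|d_k\|^2$. The four bounds therefore persist for at least $c_0T$ steps. ∎

For the same initial data and any fixed $c<1$, Theorem 4 gives $\|x_k\|<1$ after $O(n+\log T)$ iterations.

Finally, we obtain the sharp exponent for a power-type curvature condition, analogous in form to the one in [3].

**Corollary** *Let $n\ge2$, $\varepsilon_1,\varepsilon_2\in(0,\frac12)$ and $p\ge0$. Conditions (3) and (23) guarantee convergence of the DFP algorithm on all functions satisfying (H′) if and only if $p\ge1$.*

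**Proof** If $p\ge1$, then (2) and (23) give $|\Delta_k|\le\varepsilon_2/(1-\varepsilon_2)<1$, and Theorem 2 applies. If $p<1$, use Theorem 5. ∎

## References

[1] M. J. D. Powell, *Some global convergence properties of a variable metric algorithm for minimization without exact line searches*, in Nonlinear Programming, SIAM-AMS Proceedings, Vol. IX, American Mathematical Society, Providence, RI, 1976.

[2] R. H. Byrd, J. Nocedal and Y. Yuan, *Global convergence of a class of quasi-Newton methods on convex problems*, SIAM J. Numer. Anal., **24**(1987), 1171–1190.

[3] G. Liu, J. Han and Z. Xu, *Global convergence of the variable metric algorithms with a generalized Wolfe linesearch*, J. Math. Res. Exposition, **15**(1995), 499–508.

[4] M. J. D. Powell, *On the convergence of the variable metric algorithm*, J. Inst. Math. Appl., **7**(1971), 21–36.

[5] M. L. Lenard, *Practical convergence conditions for the Davidon-Fletcher-Powell method*, Math. Programming, **9**(1975), 69–86.

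[6] K. Ritter, *Global and superlinear convergence of a class of variable metric methods*, Math. Programming Study, **14**(1981), 178–205.

[7] Y. Yuan, *Convergence of DFP algorithm*, Sci. China Ser. A, **38**(1995), 1281–1294.

[8] B. Liu, Z. Wang, Z. Wen, Y. Yuan and L. Zhang, *On the nonconvergence of the DFP method*, arXiv:2608.21708, 2026.

[9] Q. Jin, R. Jiang and A. Mokhtari, *Non-asymptotic global convergence analysis of BFGS with the Armijo-Wolfe line search*, arXiv:2404.16731, 2024.

[10] A. Rodomanov, *Global complexity analysis of BFGS*, arXiv:2404.15051, 2024.

[11] Q. Jin, R. Jiang and A. Mokhtari, *Non-asymptotic global convergence rates of BFGS with exact line search*, arXiv:2404.01267, 2024.

[12] A. Rodomanov and Y. Nesterov, *New results on superlinear convergence of classical quasi-Newton methods*, J. Optim. Theory Appl., **188**(2021), 744–769.

[13] Q. Jin and A. Mokhtari, *Non-asymptotic superlinear convergence of standard quasi-Newton methods*, arXiv:2003.13607, 2020.

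[14] S. Sra, *Positive definite matrices and the S-divergence*, Proc. Amer. Math. Soc., **144**(2016), 2787–2797.

[15] R. H. Byrd and J. Nocedal, *A tool for the analysis of quasi-Newton methods with application to unconstrained minimization*, SIAM J. Numer. Anal., **26**(1989), 727–739.

[16] J. E. Dennis and J. J. Moré, *A characterization of superlinear convergence and its application to quasi-Newton methods*, Math. Comput., **28**(1974), 549–560.

[17] M. J. D. Powell, *How bad are the BFGS and DFP methods when the objective function is quadratic?*, Math. Programming, **34**(1986), 34–47.
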